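# A Characterization of the Unbounded Convex Distance Models that Least Squares Learns Locally

Claude

*Autonomous unpublished manuscript*

## Abstract

Biswas and Jacobs learn distances from must-link and can't-link constraints by least squares, subject to the triangle inequality. They prove that when one constraint is added to a metric, a few triangles next to it determine all small learned distances. We determine how far this guarantee extends when the triangle inequality is replaced by another structure. We allow any closed convex family of dissimilarities in which points may be relabeled, deleted and duplicated, and two points may be at any distance. The initial distances lie in the family and the constraints are hard.

The guarantee holds exactly when the family is unrestricted, or is defined by the triangle inequality for a fixed increasing function of the distances. The nontrivial scale-invariant cases are the $p$-th powers of metrics, $p\ge1$. In all these families, no set of constraints changes the distance between two unconstrained points. In every other family, one constraint can change $N^2/4-O(N)$ such distances among $N$ points.

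## 1 Introduction

In semi-supervised clustering, a user marks some pairs of images as belonging together (must-link) and some as belonging apart (can't-link). A distance learner then adjusts the remaining distances. To do so it needs a model that says which distance matrices are allowed.

Biswas and Jacobs [2] take the model of all metrics, and minimize the squared change in the distances. Their algorithm, DistLQP, keeps only triangles that contain a constrained pair and a nearest neighbor pair. Their theorem says that, for one constraint and an initial metric, this shortcut computes every small distance exactly.

There are reasons to want other models. For example, their leaf images are compared by chi-square distances, which violate about 2.5% of the triangle inequalities. This suggests a weaker model, such as a relaxed triangle inequality. One might instead want a stronger model, such as $\ell_1$ distances, in the hope of propagating the constraints further. In either case we would like to know whether the shortcut remains valid.

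Our main contribution answers this question for all closed convex models that allow relabeling, deletion and duplication of points, and put no bound on a single distance. Apart from the model that allows everything, the guarantee survives precisely for rules of the form

$$f(d(x,z))\le f(d(x,y))+f(d(y,z)).$$

These include squared metrics, and so cover the symmetric chi-square distance exactly. Under such a rule, distances between unconstrained points never change, however many constraints are given.

For every other model we construct instances in which one constraint changes about half of all distances. If that model is defined by a condition on triangles, the shortcut can also fail by a fixed amount on every small distance, even when each point has at most one near neighbor.

## 2 Related Work

Metric nearness was studied by Brickell, Dhillon, Sra and Tropp [4]. Gilbert and Jain [11] asked for repairs that change few entries. Fan [10] recently proved that every $\ell_1$-nearest metric changes at most 6.174 times the minimum number of entries. These results keep the metric model fixed, whereas we fix the objective and vary the model. The closest result is Theorem 1 of [2], which is the case $f(u)=u$ of the implication IV ⇒ I below. We know of no earlier converse.

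Associativity has a known role in generalized metric spaces. Conant [5], building on Delhommé, Laflamme, Pouzet and Sauer [7], showed that a countable distance magma has a Urysohn space exactly when its addition is associative. We derive associativity from the behavior of least squares. We then apply Aczél's representation theorem [1, 6], and in the scale-invariant case an argument that goes back to Bohnenblust [3].

Our positive result uses Katětov's description of one-point extensions [12]. Lemma 8 is a nonlinear relative of the sup-norm contraction of isotonic regression (see [15]). The facts we use about cuts and negative type are standard [8].

## 3 Our Approach

Section 3.1 defines the models and the full program. Section 3.2 defines the sampled program, and Section 3.3 states the results. All proofs appear in the supplementary material below.

### 3.1 Problem Formulation

A *dissimilarity* on a finite set $X$ is a symmetric nonnegative function $d$ with $d(x,x)=0$. We view it as a vector indexed by pairs. Distinct points may be at distance zero.

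**Definition.** A *convex model* $\mathcal D$ assigns to each finite set $X$ a closed convex set $\mathcal D(X)$ of dissimilarities, such that:

- **(M1)** If $d\in\mathcal D(X)$ and $\pi:Y\to X$ is any map, then $(d\circ\pi)(y,y')=d(\pi y,\pi y')$ lies in $\mathcal D(Y)$.
- **(M2)** If $|X|=2$, then $\mathcal D(X)$ contains every dissimilarity.

Condition (M1) allows relabeling, deletion and duplication. Condition (M2) says that any single constraint can be satisfied.

We are given initial distances $d_I\in\mathcal D(X)$ on $N=|X|$ points, must-links $\mathcal M$, can't-links $\mathcal C$, and bounds $U,L\ge0$. The full program is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{xy\notin\mathcal M\cup\mathcal C}\big(d(x,y)-d_I(x,y)\big)^2\\
\text{subject to}\quad& d\le U\text{ on }\mathcal M,\qquad d\ge L\text{ on }\mathcal C,\qquad d\in\mathcal D(X).
\end{aligned}\tag{1}
$$

A pair is *remote* if neither of its points belongs to a constraint.

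Suppose there is one constraint $ab$, and let $t$ be the value nearest to $d_I(a,b)$ that it permits. A feasible $d$ can be moved toward $d_I$ until $d(a,b)=t$ without raising the objective. We therefore impose $d(a,b)=t$. The program then has a unique solution $d_F$.

### 3.2 Graph Based Program

Fix a threshold $t_h$, and call a distance *small* if it is at most $t_h$. For one constraint $ab$, let

$$\Gamma=\{x\ne a,b:\ \min(d_I(x,a),d_I(x,b))\le t_h\}.$$

The sampled program sets $d(a,b)=t$ and minimizes the same objective over the variables $d(x,a),d(x,b)$ with $x\in\Gamma$. It requires only that these triangles $abx$ lie in the model. All other distances keep their initial values. Call the solution $d'_F$. For metrics, this is DistLQP with threshold neighborhoods and no slack.

The four cases of the theorem in [2] amount to the following guarantee.

> **(G)** For every pair $e$: if $d_I(e)>t_h$ and $d_F(e)>t_h$, then $d'_F(e)>t_h$. Otherwise $d'_F(e)=d_F(e)$.

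### 3.3 Theoretical Analysis

The *free model* contains all dissimilarities. A *gauge* is a continuous, strictly increasing, unbounded function $f:[0,\infty)\to[0,\infty)$. We allow $f(0)>0$. Define

$$\mathcal D_f(X)=\{d:\ f(d(x,z))\le f(d(x,y))+f(d(y,z))\ \text{ for all }x,y,z\in X\}.$$

Call $f$ *admissible* if $(u,v)\mapsto f^{-1}(f(u)+f(v))$ is concave. In that case $\mathcal D_f$ is a convex model.

**Theorem 1.** *For a convex model $\mathcal D$, with initial distances in $\mathcal D$, the following are equivalent.*

*I. Guarantee (G) holds for every instance with one constraint and every threshold.*

*II. One constraint never changes a remote pair.*

*III. For every set of constraints, no optimal solution of (1) changes a remote pair.*

*IV. $\mathcal D$ is the free model, or $\mathcal D=\mathcal D_f$ for an admissible gauge $f$.*

*The models in IV that are closed under positive scaling are the free model and, for each $1\le p<\infty$, the $p$-th powers of metrics.*

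In these models one constraint changes at most $2N-3$ distances. In all others the worst case is quadratic.

**Theorem 2.** *If a convex model does not satisfy IV, there is a constant $m$ with the following property. For every $N\ge m+2$, some instance with $N$ points, positive initial distances in the model and one constraint has at least $\lfloor (N-m)^2/4\rfloor$ changed remote pairs.*

Thus, when $t_h$ exceeds all initial distances, any method that meets (G) on these instances must rewrite $N^2/4-O(N)$ entries.

A model is *triangle-determined* if it contains every dissimilarity whose three-point restrictions it contains. For such models the failure also occurs on very sparse neighbor graphs.

**Theorem 3.** *Suppose a convex model is triangle-determined and does not satisfy IV. There are constants $t_h,\eta,B>0$ such that, for every even $N\ge4$, some instance with one must-link $ab$ has the following properties.*

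*I. The initial distances belong to the model and take values in $(0,B]$. The small ones form a perfect matching of $X\setminus\{a,b\}$.*

*II. Every matched pair $e$ has $d'_F(e)=t_h$ and $d_F(e)\ge t_h+\eta$.*

## 4 Examples

We apply the theorems to several models.

- **Powers of metrics.** The gauge $f(u)=u^{1/p}$ is admissible for $p\ge1$, because power means of order at most one are concave. The symmetric chi-square distance $\sum_i(h_i-h_i')^2/(h_i+h_i')$ is the square of a metric [13]. So (G) holds for it when $p=2$ is enforced.

- **Additive slack.** The gauge $f(u)=u+c$ with $c\ge0$ is admissible. It gives the rule $d(x,z)\le d(x,y)+d(y,z)+c$.

- **Robust transforms of metrics.** Suppose $f(0)=0$, and $g=f^{-1}$ is $C^2$ on $(0,\infty)$ with $g',g''>0$. Put $k=g''/g'$. At $(g(\alpha),g(\beta))$, the second derivative of $g(f(u)+f(v))$ in direction $(g'(\alpha)\xi,g'(\beta)\zeta)$ is
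$$g'(\alpha+\beta)\big[k(\alpha+\beta)(\xi+\zeta)^2-k(\alpha)\xi^2-k(\beta)\zeta^2\big].$$
By Cauchy–Schwarz, $f$ is admissible exactly when $g'/g''$ is superadditive. This holds for the pseudo-Huber function $g(\alpha)=\sqrt{1+\alpha^2}-1$, where $g'/g''=\alpha+\alpha^3$.

- **$\ell_1$ distances, metrics of negative type, and squared Euclidean distances.** Take each in unrestricted dimension. Each model contains all three-point metrics but omits the path metric of $K_{2,3}$ [8]. None is triangle-determined, so Theorem 2 applies.

- **Multiplicative slack.** Consider the relaxed triangle inequality $d(x,z)\le K(d(x,y)+d(y,z))$ with $K>1$ [9]. The operation $K(u+v)$ is not associative, so it does not come from a gauge. Theorems 2 and 3 apply. Table 1 gives an instance.

| | $ab$ | $ax$ | $bx$ | $ay$ | $by$ | $xy$ |
|---|---|---|---|---|---|---|
| $d_I$ | 3 | 9 | 2 | 18 | 6 | **1** |
| $d_F$ | 2.59 | 9 | 2.08 | 17.82 | 6.32 | **1.08** |

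Table 1: The exact solution for $K=2$ and the must-link $d(a,b)\le2.59$. With $t_h=1$, the sampled program enforces no triangle and misses the change in $xy$.

### 4.1 Discussion of Results

Locality is not monotone in the strength of the model. Consider the increasing chain formed by $\ell_1$ distances, metrics, squared metrics, the relaxed rule with $K=2$, and the free model. Along it, (G) fails, holds, holds, fails and holds.

Theorem 2 concerns exact values, as (G) does, and most of its changes must be small. Suppose that $t$ and all initial distances are at most $B$. Replace $b$ by a copy of $a$, and add $t$ to all distances from $b$. This is feasible by (M1) and Lemma 1, and it costs at most $4B^2N$. So in any convex model, at most $4B^2N/\eta^2$ remote pairs change by $\eta$ or more. The number of errors of fixed size in Theorem 3 therefore has optimal order.

Condition (M2) cannot be dropped. Consider the dissimilarities with entries at most 1 and triangle perimeters at most 2. Given a feasible $d$, restore $d_I$ on remote pairs, and use $\min(d,d_I)$ on pairs with exactly one constrained point. The result is feasible, since each triangle is dominated by $d$ or by $d_I$. It is cheaper if a remote pair had changed. So this bounded family satisfies III but not IV.

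## 5 Conclusion

Among convex models satisfying (M1) and (M2), the guarantee of Biswas and Jacobs holds exactly for the free model and for triangle inequalities measured in an admissible gauge. In these models, least squares does not propagate constraints to pairs of unconstrained points. Every model that does propagate to them changes quadratically many distances on some inputs. We have not classified bounded or nonconvex models.

## Supplementary Material

### A Preliminaries

A vector $\nu$ is a *normal* to a convex set $C$ at $z\in C$ if $\langle\nu,w-z\rangle\ge0$ for all $w\in C$. The point $z$ is *smooth* if it has exactly one unit normal. Besides the usual optimality conditions for convex programs, we use two published results.

**Fact A** ([14, Theorem 18.8]). A closed convex subset of $\mathbb R^n$ with nonempty interior is the intersection of its supporting half-spaces at smooth points.

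**Fact B** ([1, 6]). Let $\oplus$ be a continuous associative operation on a nondegenerate real interval, strictly increasing in each argument. Then some continuous strictly monotone real function $f$ satisfies $f(u\oplus v)=f(u)+f(v)$.

Write $\mathbf 1_{xy}$ for a coordinate vector. For $S\subseteq X$, the cut $\delta_S$ equals 1 on pairs separated by $S$ and 0 on other pairs.

**Lemma 1.** *In a convex model, $\mathcal D(X)$ contains $0$ and is closed under adding nonnegative multiples of cuts. Every strictly positive combination of all cuts is an interior point.*

*Proof.* By (M1) and (M2), $s\delta_S\in\mathcal D(X)$ for all $s\ge0$. If $d\in\mathcal D(X)$, then
$$d+s\delta_S=\lim_{\lambda\downarrow0}\big[(1-\lambda)d+\lambda(s/\lambda)\delta_S\big]\in\mathcal D(X).$$
The cuts span the whole space, since $\delta_{\{x\}}+\delta_{\{y\}}-\delta_{\{x,y\}}=2\cdot\mathbf 1_{xy}$. This gives the last claim. ∎

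For one constraint and fixed $d_I$, it follows that

$$d_F\to d_I\quad\text{as}\quad t\to d_I(a,b).\tag{2}$$

Indeed, we get a nearby feasible point by scaling $d_I$ down or by adding a multiple of $\delta_{\{b\}}$.

### B Models That Are Not Triangle-Determined

**Lemma 2.** *Suppose a convex model is not triangle-determined. Then some $\mathcal D(X_0)$ has a smooth point $d_0$ whose unit normal $\nu$ is nonzero on two disjoint pairs $ab$ and $xy$.*

*Proof.* Take a dissimilarity $e\notin\mathcal D(X_0)$ whose three-point restrictions all lie in the model. By Lemma 1 and Fact A, some smooth point $d_0$ has a unit normal $\nu$ with $\langle\nu,e-d_0\rangle<0$. Hence no member of $\mathcal D(X_0)$ agrees with $e$ on the support of $\nu$.

If this support contains no two disjoint pairs, it lies in a triangle or in a star. For a triangle $Y$, choose $\pi:X_0\to Y$ fixing $Y$, and take $e|_Y\circ\pi$. For a star with center $z$, take $\sum_{w\ne z}e(z,w)\delta_{\{w\}}$. In both cases we get a member of $\mathcal D(X_0)$ that agrees with $e$ on the support, a contradiction. ∎

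**Lemma 3.** *In the setting of Lemma 2, replace $x$ and $y$ by nonempty sets $V$ and $W$ of copies. Let $\pi:X\to X_0$ merge the copies, and put $d_I=d_0\circ\pi$. Then some constraint on $ab$ changes every pair in $V\times W$.*

*Proof.* We have $d_0(a,b)>0$, since otherwise $\mathbf 1_{ab}$ would be a second unit normal at $d_0$. For small $\varepsilon>0$, put
$$t=d_0(a,b)-\varepsilon\,\mathrm{sgn}(\nu_{ab})>0.$$
Use a must-link with $U=t$ if $\nu_{ab}>0$, and a can't-link with $L=t$ otherwise. Let $\Delta$ equal $d_F-d_I$ off $ab$, and 0 on $ab$.

By Lemma 1, the hyperplane $d(a,b)=t$ meets the interior of $\mathcal D(X)$. So there is a multiplier $\mu$ such that $\Delta+\mu\mathbf 1_{ab}$ is a normal at $d_F$. Testing this normal against $d_I$ gives $\|\Delta\|^2\le|\mu|\varepsilon$.

Now restrict $d_F$ to one copy of $X_0$ and test the result against $\nu$. This gives $\|\Delta\|\ge|\nu_{ab}|\varepsilon$. Combining the two bounds,
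$$|\mu|\ge|\nu_{ab}|\,\|\Delta\|>0.$$
So the normals $n_\varepsilon=(\Delta+\mu\mathbf 1_{ab})/|\mu|$ are bounded, and their $ab$ coordinate is $\pm1$.

By uniqueness of $d_F$ and symmetry, $\Delta$ is constant on $V\times W$. Suppose this constant vanishes along a sequence $\varepsilon\to0$. By (2), a subsequence of the $n_\varepsilon$ converges to a normal $n$ at $d_I$. It has $|n_{ab}|=1$ and vanishes on $V\times W$.

For each pair $uv$ of $X_0$, let $\bar n_{uv}$ be the sum of $n$ over the pairs that $\pi$ maps onto $uv$. For every $e\in\mathcal D(X_0)$,
$$\langle\bar n,e-d_0\rangle=\langle n,e\circ\pi-d_I\rangle\ge0.$$
So $\bar n$ is a normal at $d_0$ with $|\bar n_{ab}|=1$ and $\bar n_{xy}=0$. It is not a multiple of $\nu$, which contradicts smoothness. ∎

### C Triangle-Determined Models

In this section $\mathcal D$ is a triangle-determined convex model other than the free model. Let $T\subseteq[0,\infty)^3$ be its set of allowed side lengths of triangles. By (M1), $T$ is symmetric. Define
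$$u\oplus v=\sup\{w:(u,v,w)\in T\}.$$

**Lemma 4.** *The operation $\oplus$ is finite, commutative, concave and continuous. For $u,v,s\ge0$,*
$$u\oplus v\ge u+v,\qquad (u+s)\oplus v\ge (u\oplus v)+s.\tag{3}$$
*The model is defined by the inequalities $d(x,z)\le d(x,y)\oplus d(y,z)$ for distinct $x,y,z$.*

*Proof.* Lemma 1 gives (3). Symmetry and convexity of $T$ give commutativity and concavity.

If some value were infinite, $(0,0,1)$ would be a recession direction of the closed convex set $T$. By symmetry and $0\in T$, the set $T$ would be the whole orthant, and the model would be free. So the supremum is finite and attained.

The operation is monotone, hence locally bounded, so closedness of $T$ gives upper semicontinuity. For lower semicontinuity, let $(u_j,v_j)\to(u,v)$ and $0<\theta<1$. For large $j$,
$$u_j\oplus v_j\ge(\theta u)\oplus(\theta v)\ge\theta(u\oplus v).$$

Every triple in $T$ satisfies the stated inequalities. Conversely, let $(u,v,w)$ satisfy them, with $w$ largest. Then it lies between $(u,v,|u-v|)$ and $(u,v,u\oplus v)$. The first is a nonnegative combination of cuts, so both lie in $T$. ∎

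**Lemma 5.** *If $\oplus$ is associative, then $\mathcal D=\mathcal D_f$ for an admissible gauge $f$.*

*Proof.* Take $f$ from Fact B, and change its sign if needed to make it increasing. Then $2f(0)=f(0\oplus0)\ge f(0)$, so $f\ge0$. The range of $f$ contains a positive number and is closed under addition, so $f$ is unbounded. Lemma 4 gives the rest. ∎

Now suppose $\oplus$ is not associative. By continuity, associativity fails for three distinct positive numbers. Call the smallest $r$. By commutativity, a sum of the three depends only on which is added last, and the three possible sums are not all equal. So we can name the other two numbers $p,q$ in such a way that
$$(p\oplus q)\oplus r\ne p\oplus(q\oplus r),\qquad 0<r<\min(p,q).$$

Let $X=\{a,b\}\cup V\cup W$ with $V,W$ nonempty, and let $H\subseteq V\times W$. Below, $x$ ranges over $V$ and $y$ over $W$. Set $d_I(a,b)=p$ and $d_I(b,x)=q$. Give the pairs of $H$ distance $r$, and all other pairs inside $V\cup W$ distance $r+\kappa$. The remaining distances are as follows.

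| Case | $d_I(a,x)$ | $d_I(b,y)$ | $d_I(a,y)$ |
|---|---|---|---|
| 1: $(p\oplus q)\oplus r<p\oplus(q\oplus r)$ | $p\oplus q$ | $(q\oplus r)-\kappa$ | $(p\oplus q)\oplus r$ |
| 2: $(p\oplus q)\oplus r>p\oplus(q\oplus r)$ | $(p\oplus q)-\kappa$ | $q\oplus r$ | $p\oplus(q\oplus r)$ |

Choose $0<\kappa<\min(r,q-r)$ so small that $d_I(a,y)<p\oplus d_I(b,y)$ in Case 1, and $d_I(a,y)<d_I(a,x)\oplus r$ in Case 2. This choice does not depend on $V$, $W$ or $H$.

We check that $d_I$ lies in the model. By (3), in a triangle with positive sides, only the inequality for a strictly longest side can be tight or violated.

- Triangles inside $V\cup W$ have sides in $[r,2r)$, so all their inequalities are strict.
- A triangle formed by $a$ or $b$ and two points of the same part is isosceles with a shorter base, so all its inequalities are strict.
- The triangles $abx$, $aby$, $axy$, $bxy$ have longest sides $ax$, $ay$, $ay$, $by$ respectively. The corresponding inequalities hold by the table and the choice of $\kappa$.

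The tight inequalities are exactly these:

| Case | First kind | Second kind, for $xy\in H$ |
|---|---|---|
| 1 | $d(a,x)\le d(a,b)\oplus d(b,x)$ | $d(a,y)\le d(a,x)\oplus d(x,y)$ |
| 2 | $d(a,y)\le d(a,b)\oplus d(b,y)$ | $d(b,y)\le d(b,x)\oplus d(x,y)$ |

**Lemma 6.** *Let $H=V\times W$. For all sufficiently small $\varepsilon>0$, the must-link $d(a,b)\le p-\varepsilon$ strictly increases every distance in $V\times W$.*

*Proof.* By (2), for small $\varepsilon$ the solution $d_F$ is positive, and only the listed inequalities can be tight at it. The constant dissimilarity $p-\varepsilon$ satisfies all inequalities of the model strictly, so the Karush–Kuhn–Tucker conditions apply.

They express $d_F-d_I$, off $ab$, as a nonnegative combination of vectors, one for each listed inequality. Each vector has entry $-1$ on the left-hand pair and a supergradient of $\oplus$ on the two right-hand pairs. By (3), both entries of a supergradient are at least 1.

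A pair $xy$ occurs in just one listed inequality, and there it is on the right. So it cannot decrease. Suppose one such pair is unchanged. By uniqueness and symmetry all are unchanged, so all multipliers of the second kind vanish.

Some multiplier of the first kind is positive. Otherwise only $d(a,b)$ would change, and the inequalities of the first kind would be violated. In Case 1, some $d(a,x)$ then strictly falls, while $d(a,y)$ and $d(x,y)$ stay fixed. In Case 2, some $d(b,y)$ strictly rises, while $d(b,x)$ and $d(x,y)$ stay fixed. Either way an inequality of the second kind is violated, a contradiction. ∎

### D Models Given by a Gauge

Let $f$ be admissible. Put $c=f(0)$, $g=f^{-1}:[c,\infty)\to[0,\infty)$ and $u\oplus v=g(f(u)+f(v))$. We assume no smoothness, and write $g'_\pm$ for one-sided derivatives.

**Lemma 7.** *The function $g$ is convex, and it is differentiable on $(2c,\infty)$. For fixed $M>c$, the function $R(\lambda)=g'(\lambda+M)/g'_+(\lambda)$ on $(c,\infty)$ is nonincreasing and at least 1. For $\lambda>c$ and $\sigma\ge c$,*
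$$g(\lambda+M)-g(\sigma+M)\ge R(\lambda)\big(g(\lambda)-g(\sigma)\big).\tag{4}$$

*Proof.* For $w=(u+v)/2$, concavity and commutativity give $w\oplus w\ge u\oplus v$. That is, $2f(w)\ge f(u)+f(v)$. So $f$ is concave and $g$ is convex. Since $g$ is strictly increasing, $g'_\pm$ are positive and finite on $(c,\infty)$.

The map $\tau_M(u)=u\oplus g(M)=g(f(u)+M)$ is concave. Its one-sided derivatives at $g(\lambda)$ are $g'_\pm(\lambda+M)/g'_\pm(\lambda)$.

Given $\gamma>2c$, choose $\lambda\in(c,\gamma-c)$ at which $g$ is differentiable. Concavity of $\tau_{\gamma-\lambda}$ gives $g'_+(\gamma)\le g'_-(\gamma)$. Convexity of $g$ gives the reverse, so $g$ is differentiable at $\gamma$.

Finally, $R(\lambda)$ is the right derivative of $\tau_M$ at $g(\lambda)$. Concavity of $\tau_M$ shows that $R$ is nonincreasing and gives (4). Convexity of $g$ gives $R\ge1$. ∎

Fix a nonempty finite set $Z$ and $e\in\mathcal D_f(Z)$. Put $\rho_{ij}=f(e(i,j))$ and
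$$P=\{\xi\in[c,\infty)^Z:\ \xi_i-\xi_j\le\rho_{ij}\le\xi_i+\xi_j\ \text{ for all }i\ne j\}.$$
The coordinatewise image $g(P)$ consists of the distance vectors that extend $e$ by one point within the model. It is nonempty, closed and convex. So for each $\alpha\in[c,\infty)^Z$, the function
$$\Phi_\alpha(\xi)=\tfrac12\sum_i\big(g(\xi_i)-g(\alpha_i)\big)^2$$
has a unique minimizer $\alpha^*$ on $P$. This minimizer depends continuously on $\alpha$.

**Lemma 8.** *For all $\alpha,\beta\in[c,\infty)^Z$:*

*(a) $\min_i\alpha_i^*\ge\min_i\alpha_i$.*

*(b) $\min_i(\alpha_i^*+\beta_i^*)\ge\min_i(\alpha_i+\beta_i)$.*

*(c) $\|\alpha^*-\beta^*\|_\infty\le\max(c,\|\alpha-\beta\|_\infty)$.*

*Proof.* (a) Raise every coordinate of $\alpha^*$ that is below $\min_i\alpha_i$ to that value. The result lies in $P$, and it is strictly cheaper if any coordinate moved.

For (b) and (c), continuity lets us assume that all coordinates of $\alpha$ and $\beta$ exceed $c$. By (a), so do those of $\alpha^*$ and $\beta^*$. A direction $v$ is then feasible at $\alpha^*$ provided that
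$$\alpha_i^*-\alpha_j^*=\rho_{ij}\ \Rightarrow\ v_i\le v_j,\qquad\quad \alpha_i^*+\alpha_j^*=\rho_{ij}\ \Rightarrow\ v_i+v_j\ge0.$$
The one-sided derivative of $\Phi_\alpha$ in a feasible direction is nonnegative.

(b) Let $S$ be the set of indices that minimize $\alpha_i^*+\beta_i^*$. Put $v_i=g'_+(\alpha_i^*)^{-2}$ on $S$, and $v_i=0$ elsewhere.

Suppose $i\in S$ and $\alpha_i^*-\alpha_j^*=\rho_{ij}$. Since $\beta_j^*\le\beta_i^*+\rho_{ij}$, we get $j\in S$. Since $\alpha_j^*\le\alpha_i^*$, convexity of $g$ gives $v_i\le v_j$. The other conditions hold because $v\ge0$. So $v$ is feasible, and
$$0\le\sum_{i\in S}\frac{g(\alpha_i^*)-g(\alpha_i)}{g'_+(\alpha_i^*)}\le\sum_{i\in S}(\alpha_i^*-\alpha_i),$$
where the last step uses convexity again. The same holds for $\beta$, with the same $S$. Adding the two inequalities and dividing by $|S|$ proves (b).

(c) Put $h=\alpha^*-\beta^*$, and suppose $M=\|h\|_\infty>\max(c,\|\alpha-\beta\|_\infty)$. Let $S^\pm=\{i:h_i=\pm M\}$ and $\lambda_i=\min(\alpha_i^*,\beta_i^*)$. Take $R$ from Lemma 7.

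At each index in $S^+\cup S^-$, raise the smaller of $\alpha_i^*,\beta_i^*$ at speed 1, and lower the larger at speed $R(\lambda_i)^{-2}$. For $\alpha^*$, this is the direction with $v_i=-R(\lambda_i)^{-2}$ on $S^+$, $v_i=1$ on $S^-$, and $v_i=0$ elsewhere.

We check feasibility. If $\alpha_i^*-\alpha_j^*=\rho_{ij}$, then $h_i\ge h_j$, because $\beta^*\in P$. There are three cases.

- If $j\in S^+$, then $i\in S^+$ and $\lambda_i\ge\lambda_j$. As $R$ is nonincreasing, $v_i\le v_j$.
- If $i\in S^-$, then $j\in S^-$ and $v_i=v_j$.
- Otherwise $v_i\le0\le v_j$.

If $\alpha_i^*+\alpha_j^*=\rho_{ij}$, then $h_i+h_j\le0$. So if one index lies in $S^+$, the other lies in $S^-$. As $R\ge1$, we get $v_i+v_j\ge0$. Thus $v$ is feasible, and by symmetry so is the direction for $\beta^*$.

Now consider the contribution of one moving index to the derivative of $\Phi_\alpha+\Phi_\beta$. Write $\lambda=\lambda_i$ and $R=R(\lambda)$. Let $\sigma$ and $\sigma'$ be the initial coordinates that correspond to the smaller and the larger optimal coordinate. The contribution is
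$$g'_+(\lambda)\left[g(\lambda)-g(\sigma)-\frac{g(\lambda+M)-g(\sigma')}{R}\right].$$
Since $\sigma'<\sigma+M$, inequality (4) shows that this is strictly negative. So the two directional derivatives have a negative sum, a contradiction. ∎

### E Proofs of the Theorems

*Proof of Theorem 2.* If the model is not triangle-determined, apply Lemma 3 with $m=|X_0|-2$. If it is triangle-determined, Lemma 5 shows that $\oplus$ is not associative, and we apply Lemma 6 with $m=2$. In both cases, split the other $N-m$ points as evenly as possible between $V$ and $W$.

To make all initial distances positive, add a small multiple of $\sum_z\delta_{\{z\}}$. The constraint stays violated, so $t$ is unchanged. Projection onto a fixed closed convex set is continuous, so all pairs in $V\times W$ still change. ∎

*Proof of Theorem 3.* By Lemma 5, $\oplus$ is not associative. Use the construction of Section C with $H$ a perfect matching and $t_h=r$. Property I holds. Also $\Gamma$ is empty, so $d'_F=r$ on $H$.

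Let $d^\varepsilon$ be the solution in Lemma 6 for $|V|=|W|=1$. Copy it onto every quadruple $\{a,b,x,y\}$ with $xy\in H$, and leave all other distances unchanged.

The triangles not contained in such a quadruple come in finitely many types, independently of $N$. All their inequalities are strict at $d_I$. So by (2), one sufficiently small $\varepsilon$ makes the copied solution feasible for every $N$.

It is also optimal. The quadruples share only the pair $ab$, and any feasible solution pays at least the four-point optimum on each of them. Take $\eta=d^\varepsilon(x,y)-r$, which is positive by Lemma 6. ∎

*Proof of Theorem 1.* Clearly III implies II. Also I implies II: take $t_h$ above all initial distances, so that (G) gives $d_F=d'_F$. Theorem 2 shows that II implies IV. The free model plainly satisfies I and III, so it remains to treat $\mathcal D_f$.

*Property III.* Let $d_F$ be optimal, and let $Z$ be the set of constrained points, which we may assume nonempty. Use Section D with $e=d_F|_Z$. For $x\notin Z$, put $\alpha^x_i=f(d_I(x,i))$. Define $\hat d$ to equal $d_F$ inside $Z$ and $d_I$ on remote pairs, and set
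$$\hat d(x,i)=g\big((\alpha^x)^*_i\big)\qquad(x\notin Z,\ i\in Z).$$

Triangles with zero, two or three points in $Z$ lie in the model by construction. For a triangle $xyi$ with only $i$ in $Z$, put $s=f(d_I(x,y))\ge c$. Since $d_I\in\mathcal D_f(X)$,
$$\|\alpha^x-\alpha^y\|_\infty\le s\le\min_j(\alpha^x_j+\alpha^y_j).$$
By Lemma 8(b,c), these bounds also hold for $(\alpha^x)^*$ and $(\alpha^y)^*$. They give the three inequalities of the triangle. So $\hat d$ is feasible.

For each $x\notin Z$, the vector $(d_F(x,i))_{i\in Z}$ lies in $g(P)$, so it costs at least as much as the corresponding vector of $\hat d$. Also $\hat d$ pays nothing on remote pairs. Optimality of $d_F$ and uniqueness of the projections force $d_F=\hat d$. This proves III.

*Property I.* With one constraint, $Z=\{a,b\}$. For $x\in\Gamma$, the sampled program computes the same projections as above. So $d'_F=d_F$, except possibly on pairs $xa$ and $xb$ with $x\notin\Gamma\cup Z$. On these pairs $d'_F=d_I>t_h$, and Lemma 8(a) gives $d_F>t_h$. This is (G).

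*Scale invariance.* Suppose $\mathcal D_f$ is closed under positive scaling. Then $\oplus$ is positively homogeneous. Hence $0\oplus0=0$, and so $c=0$. Normalize $f(1)=1$.

For each $s>0$, the map $\alpha\mapsto f(s\,g(\alpha))$ is continuous and additive on $[0,\infty)$, hence linear. This gives $f(su)=f(s)f(u)$, so $f(u)=u^\theta$ for some $\theta>0$. By Lemma 7, $f$ is concave, so $\theta\le1$. Conversely, these gauges are admissible, as noted in Section 4, and their models are closed under scaling. Put $p=1/\theta$. ∎
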